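# When do trajectories determine the energy and entropy of a GENERIC system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks built on the GENERIC formalism return an energy and an entropy along with the dynamics. These are commonly read as the physical quantities after an affine calibration. We determine when this reading is justified. The answer rests on two conditions that such networks usually omit: the Jacobi identity and the Onsager–Casimir time-reversal symmetry. Suppose that both are imposed. For a typical relaxing analytic system with at least two mechanical degrees of freedom, we prove that the vector field determines the energy up to an affine map and the Poisson matrix up to a constant. It also determines the entropy up to an increasing function, under a thermal contact condition when there are several thermal variables. All four building blocks are unknown and state dependent, and the statement on the energy holds near equilibrium without analyticity. If either condition is dropped, identifiability fails. Without time reversal, even the entropy production can be prescribed freely. As a consequence of the positive result, a filtered weak-form estimator recovers the calibrated energy and entropy at any fixed noise level.

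**Keywords.** data-driven discovery, GENERIC formalism, identifiability, Jacobi identity, time reversal, weak formulation

## 1. Introduction

The GENERIC formalism [7, 16] writes a thermodynamic system as $\dot x=L\nabla E+M\nabla S$. Here $E$ is the energy, $S$ the entropy, $L$ the Poisson matrix and $M$ the friction matrix. Several architectures learn all four objects while satisfying the two laws of thermodynamics exactly [8, 13, 22]. Park, Hashim, Cheung, Choi and Shin [17] combined one of them, GFINNs, with a weak-form loss. The resulting method, WGFINNs, remains accurate in experiments with substantial measurement noise.

A main attraction of these models is that the learned $E$ and $S$ can be inspected afterwards. It is acknowledged in [17] that different quadruples $(E,S,L,M)$ can generate the same dynamics, and the learned functions are compared with the true ones after an affine fit. This leaves open how large the ambiguity is. If it exceeds the calibration, then no loss function and no amount of data can guarantee recovery of the physical quantities.

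Existing identifiability results use additional information. Li, Zhu and Li [14] identify an Onsager factorization up to scale when its operators do not depend on the state. For stochastic dynamics, the stationary density supplies a potential [23]. Neither mechanism is available for a deterministic system with unknown state-dependent $L$ and $M$.

Physical GENERIC systems have two further properties. The bracket defined by $L$ satisfies the Jacobi identity, and the building blocks have definite parities under time reversal [16, 18]. The Jacobi identity has been built into some networks [10, 20]. GFINNs omit it, and it has been argued to lose its role once dissipation is present [6].

We show that these two properties together make the energy and entropy identifiable, and that neither does so alone.

| Imposed on the model | Energy | Entropy | Result |
|---|---|---|---|
| Time reversal only | any $h(E)$ | any $\Phi(E,S)$ increasing in $S$ | Proposition 4.4 |
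| Jacobi identity only | any increasing $h(E)$ | entropy production can be prescribed | Theorem 4.5 |
| Both | only $aE+b$ | only $\varphi(S)$ | Theorem 4.1 |

The last row requires a coupling condition on the true energy, which holds for almost every potential (Theorem 4.3). The competing model needs no such condition, and its Poisson matrix may have any rank. To our knowledge, this is the first identifiability theorem for deterministic GENERIC systems in which all four building blocks are unknown.

The main step is a classification of the bivector fields preserved by the reversible dynamics (Theorem 4.2). The mechanism is thermomechanical. Vibration frequencies depend on the thermal variables, so they pass through a dense set of resonances, and each resonance constrains the invariant tensors.

The use of dense resonances is due to Poincaré [19]. Kozlov applied it to first integrals near parameter-dependent equilibria and to symmetry fields [12], and he studied integral invariants in two degrees of freedom [11]. Lemma A.3(a) below is a version of that classical argument. Boualem and Brouzet [2] showed that generic integrable systems are not bi-Hamiltonian, while special systems do carry extra invariant bivectors [9, 21]. Our classification covers every number $n\ge2$ of degrees of freedom and assumes no compatibility between the two structures. It also allows bivectors transverse to the symplectic leaves, which is what determines the entropy.

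Section 2 gives the setup, and Section 3 defines the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Problem setup and preliminary

Consider $\dot x=f(x)$ on a connected open set $\Omega\subset\mathbb R^d$, with solutions $x(t;x_0)$. All functions are $C^\infty$, and analytic means real analytic. We identify skew-symmetric matrix fields with bivector fields through $u\wedge v=uv^\top-vu^\top$. The Lie derivative along $X$ is denoted by $\mathcal L_X$.

### 2.1. GENERIC representations

A *representation* of $f$ is a quadruple $(E,S,L,M)$ such that
$$
f=L\nabla E+M\nabla S,\qquad L\nabla S=M\nabla E=0,\qquad L=-L^\top,\qquad M=M^\top\succeq0. \tag{2.1}
$$
These are the constraints enforced by GFINNs. They give $\dot E=0$ and $\dot S=\nabla S^\top M\nabla S\ge0$. We call $X=L\nabla E$ the *reversible part*.

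A zero $x_*$ of $f$ is a *stable equilibrium* if $\nabla E(x_*)\ne0$ and $Df(x_*)$ has $d-1$ eigenvalues with negative real part. The remaining eigenvalue is zero because energy is conserved. By the implicit function theorem, the nearby equilibria form a smooth curve $x_*(e)$ parametrized by energy. By linear stability, every state $x$ near $x_*$ converges to $x_*(E(x))$.

### 2.2. The Jacobi identity and time reversal

Fix a diagonal matrix $R$ with entries $\pm1$ and $R\Omega=\Omega$. It records which measured variables, such as momenta, change sign when time is reversed. The two conditions are as follows.

**(J)** The bracket $\{F,G\}=\nabla F^\top L\nabla G$ satisfies the Jacobi identity.

**(T)** $E(Rx)=E(x)$, $S(Rx)=S(x)$, $L(Rx)=-RL(x)R$ and $M(Rx)=RM(x)R$.

For $a\neq0$ and $\varphi'>0$, the substitution
$$
(E,S,L,M)\mapsto\big(aE+b,\ \varphi(S),\ L/a,\ M/\varphi'(S)\big) \tag{2.2}
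$$
preserves (2.1), (J) and (T). This much ambiguity is therefore unavoidable.

**Proposition 2.1.** *All representations of $f$ satisfying (T) have the same reversible part $X$. If one of them, $(\tilde E,\tilde S,\tilde L,\tilde M)$, also satisfies (J), then $X\tilde E=0$ and $\mathcal L_X\tilde L=0$.*

*Proof.* By (T), $X(Rx)=-RX(x)$ and $(M\nabla S)(Rx)=R(M\nabla S)(x)$. Hence $X(x)=\frac12(f(x)-Rf(Rx))$, which depends only on $f$. A Hamiltonian vector field preserves its Hamiltonian and, by the Jacobi identity, its Poisson bivector. ∎

### 2.3. Fully coupled energies

Let $L$ satisfy (J) and have constant rank $2n$ near $x_*$, with $m=d-2n\ge1$. Darboux's theorem gives coordinates $(z,s)$ centered at $x_*$, with $z=(q,p)\in\mathbb R^{2n}$ and $s\in\mathbb R^m$, in which $L=\sum_j\partial_{q_j}\wedge\partial_{p_j}$. We call $s$ the thermal variables. These coordinates are used only in the analysis and are unknown to the learner.

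Suppose that $z=0$ is a nondegenerate minimum of $E(\cdot,0)$ with distinct frequencies. An $s$-dependent affine symplectic change of $z$ leaves $L$ unchanged and gives
$$
E=U(s)+H(z,s),\qquad H=\omega(s)\cdot I+O(|z|^3),\qquad I_j=\tfrac12(q_j^2+p_j^2). \tag{2.3}
$$
This holds on a chart $\{|z|<\delta\}\times B$, where $B$ is a ball centered at $0$ on which the $\omega_j$ are positive and distinct. Write
$$
\zeta_j=(q_j-\mathrm ip_j)/\sqrt2=\sqrt{I_j}\,e^{\mathrm i\theta_j},\qquad\text{so that}\qquad L=\sum_j\partial_{\theta_j}\wedge\partial_{I_j}.
$$

We recall Birkhoff normalization [12]. Its step of degree $r\ge3$ removes from $H$ the monomials $\zeta^\alpha\bar\zeta^\beta$ of degree $r$ with $\alpha\ne\beta$. It uses the time-one map of a Hamiltonian that is a combination of these monomials, and it requires division by $(\alpha-\beta)\cdot\omega(s)$. Each step fixes $s$, preserves $L$, and has the form $z\mapsto z+O(|z|^2)$.

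A point $s_*\in B$ is *nonresonant* if the $\omega_j(s_*)$ are rationally independent. All steps can then be performed, and $H$ becomes a formal power series $N$ in $I$ and $s-s_*$.

For $2\le j\le n$, consider $k\in\mathbb Z^n$ with $k_1>0>k_j$ and all other entries zero. Put $g_k=\zeta_1^{k_1}\bar\zeta_j^{|k_j|}$, and let $|k|$ denote the $\ell^1$ norm. A point $s$ is an *active resonance of type $j$* if, for some such $k$:

- $k\cdot\omega(s)=0$, while $\ell\cdot\omega(s)\ne0$ for all integer vectors with $0<|\ell|<|k|$;
- after the steps of degree less than $|k|$, the coefficient of $g_k$ in $H$ is nonzero at $s$.

**Definition 2.2.** The pair $(E,L)$ is *fully coupled* at $x_*$ if $n\ge2$ and there is a chart as above with the following properties.

**(F1)** For each $j=2,\dots,n$, the active resonances of type $j$ are dense in $B$.

**(F2)** For a dense set of nonresonant $s_*\in B$, the series $I\cdot\partial_IN,\ \partial_{s_1}N,\dots,\partial_{s_m}N$, evaluated at $s=s_*$, are linearly independent over $\mathbb R$ in $\mathbb R[[I]]/(N)$.

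Condition (F1) says that modes exchange energy when they resonate. Condition (F2) says that changing the thermal variables does more than rescale the actions.

For $m\geq2$ we also use a condition of thermal contact. Regard $\dot s$ as a function of the state.

**(C)** For every $s$ in some nonempty open subset of $B$, there is a point $(z,s)$ of the chart at which $\dot s=0$ and the differential of $\dot s$ has rank $m-1$.

In Section 5.1, this means that the temperatures can be equalized by a mechanical deformation.

## 3. Weak formulation-based learning framework

We observe
$$
y_k^{(i)}=x(t_k;x_0^{(i)})+\epsilon_k^{(i)},\qquad t_k=k\Delta t,\quad 0\le k\le K,\quad 1\le i\le N_{\rm traj},
$$
where $t_f=K\Delta t$ is fixed. The initial states are i.i.d. with a law $\pi$ whose support has nonempty interior. The trajectories remain in a known compact set $C\subset\Omega$. The noise vectors are independent of one another and of the initial states. They are centered, with $\mathbb E|\epsilon_k^{(i)}|^2\le\sigma^2$.

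Let $\mathcal G$ be a class of analytic quadruples $G=(E_G,S_G,L_G,M_G)$ that satisfy the constraints in (2.1) together with (J) and (T). Let $f_G$ be the vector field of $G$. We assume that $\mathcal G$ is compact for $C^2$ convergence on compact sets. By Montel's theorem, one example is the nonparametric class of all such quadruples with holomorphic extensions to a fixed complex neighborhood, subject to a fixed bound.

The constraints can also be built into a network. As in [10], let an invertible network produce coordinates $(q,p,s)$ in which $L$ is canonical, and require it to carry $R$ to the map $p\mapsto-p$. Take $S$ to depend only on $s$, and take $E$ to be even. Finally, replace the friction matrix $M$ of [22] by $\frac12(M(x)+RM(Rx)R)$.

Evaluating a nonlinear field at noisy states biases the weak form. Following Messenger and Bortz [15], we remove this bias by filtering. Average $\lceil K^{2/3}\rceil$ consecutive observations that include $y_k^{(i)}$, and let $\bar y_k^{(i)}$ be a nearest point of $C$ to this average. Choose test functions $\phi_j\in C_c^\infty(0,t_f)$ with $\|\phi_j\|_{C^2}\le1$ whose span is dense in $L^2(0,t_f)$. The estimator $\hat G$ is a measurable minimizer over $\mathcal G$ of
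$$
\mathrm{Loss}(G)=\frac1{N_{\rm traj}}\sum_{i=1}^{N_{\rm traj}}\sum_{j=1}^J2^{-j}\Big|\Delta t\sum_{k=0}^K\big(\dot\phi_j(t_k)\,y_k^{(i)}+\phi_j(t_k)\,f_G(\bar y_k^{(i)})\big)\Big|^2. \tag{3.1}
$$

## 4. Analysis: Identifiability of energy and entropy

### 4.1. Models satisfying both conditions

The main result says that (2.2) accounts for all the ambiguity in $E$, $S$ and $L$.

**Theorem 4.1.** *Let $(E,S,L,M)$ be a representation of $f$ satisfying (J) and (T), with $(E,L)$ fully coupled at a stable equilibrium $x_*$. Let $(\tilde E,\tilde S,\tilde L,\tilde M)$ be any representation of $f$ satisfying (J) and (T). Then there are constants $a\ne0$ and $b$ such that the following hold.*

1. *$\tilde E=aE+b$ on a neighborhood of $x_*$, and hence along every trajectory that enters this neighborhood.*
2. *If both representations are analytic, then $\tilde E=aE+b$ and $\tilde L=L/a$ on all of $\Omega$.*
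3. *If in addition $m=1$ or (C) holds, then $d\tilde S\wedge dS=0$ on $\Omega$. If also $S$ has connected level sets and no critical points, then $\tilde S=\varphi(S)$ with $\varphi$ strictly increasing.*

*Proof.* See Appendix A.2. ∎

The friction matrix enters $f$ only through $M\nabla S$, so one cannot expect to identify it.

The remaining freedom in the entropy disappears for additive models. In the setting of part 3, suppose that $m\ge2$, $S=\sum_\mu s_\mu$ and $\tilde S=\sum_\mu\tilde S_\mu(s_\mu)$. Then $\tilde S_\mu'(s_\mu)=\tilde S_\nu'(s_\nu)$ for all $\mu,\nu$. These derivatives must be one constant, so $\tilde S$ is an affine function of $S$.

Theorem 4.1 rests on the following statement about Hamiltonian dynamics alone.

**Theorem 4.2.** *Let $(E,L)$ be fully coupled, and let $X=L\nabla E$. Suppose that a function $F$ and a bivector field $\Pi$ satisfy $XF=0$ and $\mathcal L_X\Pi=0$. Then their Taylor series in $z$ along $\{0\}\times B$ have the form*
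$$
F=\sum_{r\ge0}c_r(s)H^r,\qquad \Pi=\Big(\sum_{r\ge0}\lambda_r(s)H^r\Big)L,\qquad c_r,\lambda_r\in C^\infty(B).
$$

*Proof.* See Appendix A.1. ∎

Full coupling is typical, even when only the potential energy is varied.

**Theorem 4.3.** *Let $n\ge2$, $m\ge1$ and $L=\sum_j\partial_{q_j}\wedge\partial_{p_j}$. Let $E_0(q,p,s)$ be even in $p$, with a nondegenerate minimum in $z$ at $z=0$ for each $s$ near $0$. Let the $\xi_{\alpha,\mu}$ be independent and uniform on $[-1,1]$, and put*
$$
E=E_0+\varepsilon\sum_{|\alpha|\ge2}\Big(\xi_{\alpha,0}+\sum_{\mu=1}^m\xi_{\alpha,\mu}s_\mu\Big)\frac{q^\alpha}{\alpha!}.
$$
*For every sufficiently small $\varepsilon>0$, the pair $(E,L)$ is almost surely fully coupled at $0$.*

*Proof.* See Appendix A.3. ∎

The perturbation is an entire function, so $E$ is analytic whenever $E_0$ is.

### 4.2. Models satisfying only one condition

Without the Jacobi identity, even the level sets of the entropy are undetermined.

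**Proposition 4.4.** *Let $(E,S,L,M)$ be a representation of $f$ satisfying (T), with $\nabla S\ne0$ on $\Omega$. Let $h'\ne0$ and $\Phi_S>0$ everywhere. Then $f$ has a representation satisfying (T) with $\tilde E=h(E)$ and $\tilde S=\Phi(E,S)$. It is analytic if the data are.*

*Proof.* Put $W=\nabla S/|\nabla S|^2$ and $w=-\Phi_E/(h'\Phi_S)$, and define
$$
\tilde L=\Big(\frac1{h'}-w\,W\cdot\nabla E\Big)L+w\,X\wedge W,\qquad \tilde M=\frac M{\Phi_S}.
$$
Since $X\cdot\nabla E=X\cdot\nabla S=0$, we have $\tilde L\nabla E=X/h'$ and $\tilde L\nabla S=wX$. Hence $\tilde L\nabla\tilde E=X$ and $\tilde L\nabla\tilde S=0$. Also $\tilde M\nabla\tilde S=M\nabla S$ and $\tilde M\nabla\tilde E=0$. Condition (T) follows from $W(Rx)=RW(x)$ and $X(Rx)=-RX(x)$. ∎

Without time reversal the ambiguity is larger still. The next theorem does not assume that $f$ has a representation to begin with.

**Theorem 4.5.** *Let $E$ be a first integral of $f$. Suppose that each nonempty level $\{E=e\}$ contains a stable equilibrium $x_*(e)$ that attracts the whole level. Let $h$ and $\psi$ have positive derivatives on $E(\Omega)$. Let $\Sigma$ be any smooth function that is locally bounded above and below by positive multiples of $|f|^2$. Then $f$ has a representation on $\Omega$ satisfying (J), with*
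$$
\tilde E=h(E),\qquad \tilde S(x_*(e))=\psi(e),\qquad \tfrac d{dt}\tilde S=\Sigma .
$$
*If the data are analytic, the representation can be chosen analytic near any given equilibrium.*

*Proof.* See Appendix A.4. ∎

Every stable equilibrium has a neighborhood that satisfies the hypothesis. Thus, for relaxing systems with a conserved energy, (2.1) and (J) together place no further restriction on the dynamics.

### 4.3. Recovery from noisy data

**Theorem 4.6.** *In the setting of Section 3, suppose that the true quadruple $(E,S,L,M)$ belongs to $\mathcal G$ and that $(E,L)$ is fully coupled at a stable equilibrium. Fix $\sigma$, and let $N_{\rm traj},K,J\to\infty$ at arbitrary relative speeds. Then, for every compact $C'\subset\Omega$,*
$$
\inf_{a,b}\ \sup_{C'}|aE_{\hat G}+b-E|\to0\quad\text{in probability}.
$$
*If the true system satisfies all the assumptions of Theorem 4.1(3), then also $\inf_\varphi\sup_{C'}|\varphi(S_{\hat G})-S|\to0$ in probability, where $\varphi$ ranges over continuous increasing functions.*

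*Proof.* See Appendix A.5. ∎

## 5. Examples

### 5.1. Thermoelastic oscillators

Let $E=\frac12|p|^2+V(q,s)$ and $S=\sum_\mu s_\mu$, with temperatures $\vartheta_\mu=\partial_{s_\mu}V>0$. For constants $\gamma,\beta>0$, consider
$$
\dot q=p,\qquad \dot p=-\partial_qV-\gamma p,\qquad \vartheta_\mu\dot s_\mu=\frac\gamma m|p|^2+\beta\sum_\nu(\vartheta_\nu-\vartheta_\mu).
$$
This system satisfies (2.1), (J) and (T), with canonical $L$ and
$$
M=\frac\gamma m\sum_{\mu,j}\vartheta_\mu\Big(\partial_{p_j}-\frac{p_j}{\vartheta_\mu}\partial_{s_\mu}\Big)^{\otimes2}+\beta\sum_{\mu<\nu}\vartheta_\mu\vartheta_\nu\Big(\frac{\partial_{s_\mu}}{\vartheta_\mu}-\frac{\partial_{s_\nu}}{\vartheta_\nu}\Big)^{\otimes2}.
$$

Take a point with $p=0$, $\partial_qV=0$, all temperatures equal to $\vartheta_*$, and $\nabla^2V\succ0$. It is a stable equilibrium, by LaSalle's principle applied to the linearized system and the quadratic part of $E-\vartheta_*S$. For $n\ge2$, Theorem 4.3 applies after $q$ is translated by the minimizer of $V(\cdot,s)$.

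Suppose that the vectors $\partial_q(\vartheta_\mu-\vartheta_m)$, $\mu<m$, are independent at this point. For each nearby $s$, the implicit function theorem gives a $q$ at which the temperatures agree. At $(q,0,s)$ we have $\dot s=0$, with differential of rank $m-1$. Hence (C) holds.

For an explicit case, take $n=2$, $m=1$, $s>1$ and
$$
V=e^s+\tfrac12(q_1^2+s^2q_2^2)+\varepsilon\big(e^u-1-u-\tfrac12u^2\big),\qquad u=q_1+q_2 .
$$
Here $\omega=(1,s)$. At each rational $s$, the resonant coefficient is a polynomial in $\varepsilon$. Its linear coefficient is the coefficient of $g_k$ in $u^{|k|}/|k|!$, which is nonzero. The determinant $\Delta(s)$ of Appendix A.3, which tests (F2), is a polynomial in $\varepsilon$ with linear coefficient $\pm(s^2-4+s^{-2})/16$. Use these facts at countable dense sets of $s$. It follows that, for all but countably many $\varepsilon$, Theorem 4.1 applies at every equilibrium $(0,0,s)$.

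### 5.2. Two gas containers and the linearly damped system

These two benchmarks of [17] have $n=1$. A function multiple of a rank-two Poisson bivector is again Poisson. Hence $(h(E),S,L/h'(E),M)$ satisfies (J) and (T) whenever $h'\neq0$, and the assumption $n\ge2$ is necessary.

In particular, the close agreement of the calibrated energy for the gas containers in [17] is not forced by the data and the constraints. It must also reflect a preference of the architecture or of the training.

### 5.3. Mechanics independent of temperature

Let $m=1$, $S=s$ and $E=H(z)+U(s)$, with $U'>0$ and any $n$. Then $[X,\partial_s]=0$, so every function multiple of $X\wedge\partial_s$ is Poisson. The quadruple
$$
\Big(h(E),\ -H,\ \frac{X\wedge\partial_s}{h'(E)U'(s)},\ \frac M{U'(s)}\Big)
$$
represents the same $f$, satisfies (J), and inherits (T). Thus Theorem 4.1 needs some coupling between the mechanical and thermal variables, however chaotic the mechanics may be.

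## 6. Conclusion

The two laws of thermodynamics do not single out the energy and entropy of an observed system. For typical coupled systems, adding the Jacobi identity and time-reversal symmetry does, up to the rescalings (2.2). A filtered weak-form loss then recovers both quantities from noisy trajectories.

Three questions remain open. Our result on the entropy assumes analyticity, and we do not know its global smooth counterpart. Theorem 4.6 gives no rate. Systems with a continuous symmetry, such as the thermoelastic double pendulum in [17], have additional first integrals and need a separate treatment.

## Appendix A. Proofs of the identifiability analysis

### A.1. Proof of Theorem 4.2

We work with formal multivector fields whose coefficients lie in $\mathcal R=C^\infty(B)[[z]]$. Put $\mathcal I=C^\infty(B)[[H]]$. For $c\in\mathcal I$ we have $Xc=0$ and $L\,dc=(\partial_Hc)X$.

A field is *invariant* if $\mathcal L_X$ annihilates it. It is *vertical* if it contains no $\partial_{s_\mu}$, and functions count as vertical. In computations with vertical fields, $s$ is only a parameter.

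Give the term $c(s)z^\alpha\partial_{z_{i_1}}\wedge\dots\wedge\partial_{z_{i_p}}$ the *weight* $|\alpha|-p$. For a vertical field $T\ne0$, let $T^\circ$ be its part of lowest weight that is not identically zero on $B$. This part is polynomial in $z$, and the steps of Birkhoff normalization do not change it. For example, $X^\circ=\omega\cdot\partial_\theta$ has weight $0$.

The *torus* is the group of rotations of the angles $\theta_j$. It contains $z\mapsto-z$, so torus-invariant vertical fields have only even weights.

**Lemma A.1.** *Let $T$ be a vector field or a vertical bivector field, with $T\wedge X=0$. Then $T=T'\wedge X$ for some vertical $T'$.*

*Proof.* The components $y_i=Xz_i$ have an invertible linear part. Hence $\mathcal R=C^\infty(B)[[y]]$, and the $y_i$ are not zero divisors. If $T$ is a vector field, contraction with $ds_\mu$ gives $(Ts_\mu)X=0$. So $T$ is vertical in both cases.

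Put $\delta=\sum_i\partial_{y_i}\iota_{dz_i}$, where $\partial_{y_i}$ acts on coefficients. On vertical $p$-vectors with coefficients homogeneous of degree $r$ in $y$, the Koszul identity reads
$$
\delta(X\wedge T)+X\wedge\delta T=(r+2n-p)T .
$$
Each homogeneous part of $T$ is annihilated by $X\wedge$, and $r+2n-p>0$. So each part is divisible by $X$. ∎

**Lemma A.2.** *Let $T\ne0$ be vertical and invariant. Then $T^\circ$ is torus invariant. At each active resonance, $\mathcal L_YT^\circ=0$, where $Y=L\,dg_k$.*

*Proof.* Split each weight of $T$ into Fourier harmonics $\ell\in\mathbb Z^n$ under the torus. On harmonic $\ell$, the operator $\mathcal L_{X^\circ}$ is multiplication by $\mathrm i\,\ell\cdot\omega(s)$. Nonresonant points are dense by (F2). Therefore, if a field of harmonic $\ell\ne0$ is annihilated by $\mathcal L_{X^\circ}$ over an open set of $s$, it vanishes there. The first claim now follows from $\mathcal L_{X^\circ}T^\circ=0$.

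Near the given resonance, perform the normalization steps of degree less than $|k|$. Let $X_i$ and $T_i$ denote the parts of weight $i$, with $T^\circ=T_r$. Then $X_i$ is torus invariant for $i<|k|-2$, and
$$
\mathcal L_{X^\circ}T_{r+i}=-\sum_{l=1}^i\mathcal L_{X_l}T_{r+i-l}.
$$
By induction and the preceding paragraph, $T_{r+i}$ is torus invariant for $i<|k|-2$.

Now take $i=|k|-2$ and extract harmonic $k$. The only monomial of degree $|k|$ and harmonic $k$ is $g_k$. If $h_k(s)$ is its coefficient in $H$, we obtain
$$
\mathrm i\,(k\cdot\omega)\,(T_{r+|k|-2})_k=-h_k\,\mathcal L_YT^\circ .
$$
At the resonance, the left side vanishes and $h_k\ne0$. ∎

**Lemma A.3.** *(a) Every invariant function belongs to $\mathcal I$.*

*(b) Every invariant vertical trivector field $T$ with $T\wedge X=0$ equals $\lambda\,L\wedge X$ for some $\lambda\in\mathcal I$.*

*Proof.* We examine leading terms on the set where all $I_l>0$. For $j=2,\dots,n$, put
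$$
\kappa^j(s)=\frac{\omega_je_1-\omega_1e_j}{\omega_1+\omega_j}.
$$
These vectors span $\omega(s)^\perp$. At an active resonance of type $j$, we have $k=|k|\kappa^j$.

(a) Let $F\neq0$ be invariant. By Lemma A.2, $F^\circ=\alpha(I,s)$, and at active resonances
$$
0=Y\alpha=-\mathrm i\,(k\cdot\partial_I\alpha)\,g_k .
$$
By (F1) and continuity, $\kappa^j\cdot\partial_I\alpha=0$ for all $j$ and $s$. The level sets of $\omega\cdot I$ in the positive orthant are convex, so $\alpha$ depends only on $\omega\cdot I$ and $s$. By homogeneity, $\alpha=c(s)(\omega\cdot I)^\rho$, where $c$ is smooth and $2\rho$ is the weight. The function $F-cH^\rho$ is invariant and has higher leading weight. Iteration proves (a).

(b) Let $T\ne0$. Contracting $X^\circ\wedge T^\circ=0$ with $d\theta_1$ gives
$$
T^\circ=P\wedge X^\circ,\qquad P=\omega_1^{-1}\iota_{d\theta_1}T^\circ .
$$
Define the complex one-forms
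$$
\eta_j=\sum_l\Big(\frac{|\kappa^j_l|}{2I_l}\,dI_l+\mathrm i\,\kappa^j_l\,d\theta_l\Big).
$$
They depend smoothly on $s$ and annihilate $X^\circ$.

At an active resonance of type $j$, we have $dg_k=|k|g_k\eta_j$, $Y=|k|g_kL\eta_j$ and $[Y,X^\circ]=0$. Lemma A.2 therefore gives $\mathcal L_YP\wedge X^\circ=0$. We use the general identity
$$
\mathcal L_{gZ}P=g\,\mathcal L_ZP+Z\wedge P\,dg \tag{A.1}
$$
and divide by $|k|^2g_k$. The result is
$$
\big(L\eta_j\wedge P\eta_j+|k|^{-1}\mathcal L_{L\eta_j}P\big)\wedge X^\circ=0 .
$$
Let the resonances converge to a nonresonant point, which forces $|k|\to\infty$. It follows that $L\eta_j\wedge P\eta_j\wedge X^\circ=0$ at every nonresonant $s$, and hence at every $s$.

The vector $L\eta_j$ has a nonzero $\partial_{I_1}$ component, so it is independent of $X^\circ$. Thus, at each point, $P\eta_j\equiv\alpha_jL\eta_j$ modulo $X^\circ$ for some $\alpha_j\in\mathbb C$. Since $P$ is real, also $P\bar\eta_l\equiv\bar\alpha_lL\bar\eta_l$. Computing $P(\bar\eta_l,\eta_j)$ in both ways gives
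$$
(\alpha_j-\bar\alpha_l)\,L(\bar\eta_l,\eta_j)=0,\qquad
L(\bar\eta_l,\eta_j)=-\mathrm i\Big(\frac{\kappa_1^l\kappa_1^j}{I_1}-\delta_{jl}\frac{(\kappa_j^j)^2}{I_j}\Big).
$$
For $I$ in a dense set, all these brackets are nonzero. There the $\alpha_j$ equal a single real number $\alpha$.

At such a point, restrict the skew form $P-\alpha L$ to the annihilator of $X^\circ$ among the $z$-covectors. This space has dimension $2n-1$. The form has the $2n-2$ independent null vectors $\eta_j,\bar\eta_j$. Its rank is even, so it vanishes. This means that
$$
T^\circ=\alpha\,L\wedge X^\circ .
$$

Since $n\ge2$, the field $L\wedge X^\circ$ has no zeros. The last identity therefore holds for all $I$, with a smooth, homogeneous, torus-invariant function $\alpha(I,s)$. At active resonances, $Y$ preserves $T^\circ$, $L$ and $X^\circ$, so $Y\alpha=0$. As in (a), $\alpha=c(s)(\omega\cdot I)^\rho$.

The weight of $T^\circ$ is $2\rho-2$. It is even and at least $-3$, so $\rho$ is a nonnegative integer. Subtract $cH^\rho L\wedge X$ from $T$ and iterate. ∎

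**Lemma A.4.** *If a vector field $W$ satisfies $[X,W]\wedge X=0$, then $W\wedge X=0$.*

*Proof.* **Step 1: invariants built from $W$.** By Lemma A.1, $[X,W]=\beta X$ for some $\beta\in\mathcal R$. Hence $W$ maps invariant functions to invariant functions. By Lemma A.3(a), the functions $c_\mu=Ws_\mu$ and $c_0=WH$ belong to $\mathcal I$.

The trivector $\mathcal L_WL\wedge X$ is vertical, because
$$
(\mathcal L_WL)\,ds_\mu=-L\,dc_\mu=-(\partial_Hc_\mu)X .
$$
It is invariant, because (A.1) gives $\mathcal L_X\mathcal L_WL=\mathcal L_{\beta X}L=X\wedge L\,d\beta$. By Lemma A.3(b), there is $\nu\in\mathcal I$ such that
$$
(\mathcal L_WL+\nu L)\wedge X=0,\qquad Ws_\mu=c_\mu,\qquad WH=c_0. \tag{A.2}
$$

**Step 2: the functions $c_\mu$, $c_0$ and $\nu$ vanish.** Fix $s_*$ as in (F2). Expand in $s-s_*$ and pass to the full normal form, where $H=N(I,s)$ and $X=\partial_IN\cdot\partial_\theta$. Now $L$, $X$ and all elements of $\mathcal I$ are torus invariant. So (A.2) also holds for the torus average of $W$, which has the form
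$$
\bar W=\sum_\mu c_\mu\partial_{s_\mu}+\sum_iu_i\partial_{I_i}+\sum_iv_i\partial_{\theta_i}.
$$
Here $u_i$ and $v_i$ are power series in $(I,s-s_*)$, and $I_i$ divides $u_i$. Indeed, the $\partial_{\zeta_i}$ component of a torus-invariant field is $\zeta_i$ times such a series. Computations in this frame are valid after inverting $I_1\cdots I_n$.

We have $\mathcal L_{\bar W}L=\sum_j\partial_{\theta_j}\wedge[\bar W,\partial_{I_j}]$. The terms containing $\partial_{I_i}$ in the first equation of (A.2) give
$$
\sum_j(\partial_{I_j}u_i-\nu\delta_{ij})\,\partial_{\theta_j}\wedge X=0 .
$$
Since $\partial_I\nu$ is parallel to $\partial_IN$, it follows that $\partial_I(u_i-\nu I_i)$ is parallel to $\partial_IN$.

Choose $l\ne i$ and use $N$ as a formal coordinate in place of $I_l$. Then $u_i-\nu I_i$ depends only on $(N,s)$. It is also divisible by the coordinate $I_i$, so it is zero. Thus $u_i=\nu I_i$, and the last equation of (A.2) becomes
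$$
\sum_{\mu=1}^m c_\mu\,\partial_{s_\mu}N+\nu\,I\cdot\partial_IN=c_0 .
$$

At $s=s_*$, the coefficients $c_\mu,\nu,c_0$ are power series in $N$. Suppose that they are not all zero. Divide by the largest common power of $N$, so that at least one constant term is nonzero. Evaluation at $I=0$ shows that the constant term of $c_0$ is zero. Reduction modulo $N$ then contradicts (F2).

Hence the coefficients vanish at $s_*$. By density, they vanish on $B$.

**Step 3: conclusion.** The bivector $Q=W\wedge X$ is now vertical and invariant. Suppose that $Q\ne0$. By Lemma A.2, $Q^\circ$ is torus invariant. At each $s_*$ from Step 2, it is therefore a homogeneous part of
$$
\bar W\wedge X=(v\cdot\partial_\theta)\wedge(\partial_IN\cdot\partial_\theta).
$$
Hence $Q^\circ dI_i=0$ for all $i$ at these points, and so on all of $B$.

At an active resonance of type $j$, Lemma A.2 gives
$$
0=\mathcal L_Y(Q^\circ dI_1)=Q^\circ d(YI_1)=-\mathrm i\,k_1\,Q^\circ dg_k .
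$$
Thus $Q^\circ(\kappa^j\cdot d\theta)=0$ there, and by (F1) everywhere. So $Q^\circ$ is a skew form in dimension $2n$ with $2n-1$ independent null vectors. It must vanish, which is a contradiction. ∎

**Proof of Theorem 4.2.** The claim about $F$ is Lemma A.3(a).

Let $\Pi$ be invariant. Each vector field $\Pi\,ds_\mu$ commutes with $X$. By Lemmas A.4 and A.1, it equals $b_\mu X$ for some $b_\mu\in\mathcal R$. Hence the invariant trivector $\Pi\wedge X$ is vertical. By Lemma A.3(b), it equals $\lambda L\wedge X$ with $\lambda\in\mathcal I$.

The bivector $\Pi-\lambda L-\sum_\mu b_\mu X\wedge\partial_{s_\mu}$ is vertical, and its wedge product with $X$ is zero. Lemma A.1 then shows that $\Pi-\lambda L=W\wedge X$ for some vector field $W$. The left side is invariant, so $[X,W]\wedge X=0$. Lemma A.4 gives $\Pi=\lambda L$. ∎

### A.2. Proof of Theorem 4.1

By Proposition 2.1 and Theorem 4.2, the Taylor series along $z=0$ satisfy $\tilde E\in\mathcal I$ and $\tilde L=\lambda L$, with $\lambda\in\mathcal I$. The identity $\tilde L\,d\tilde E=X$ gives
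$$
\lambda\,\partial_H\tilde E=1 .
$$
In particular, $\lambda$ is invertible.

Since $L$ is Poisson, the Jacobiator of $\lambda L$ is a nonzero constant multiple of
$$
\lambda\,L\wedge L\,d\lambda=\lambda\,(\partial_H\lambda)\,L\wedge X .
$$
It vanishes by (J). For $n\ge2$, the components of $L\wedge X$ include those of $X$ up to sign, and these are not zero divisors. Hence $\partial_H\lambda=0$. As formal series, therefore,
$$
\tilde L=L/a(s),\qquad \tilde E=a(s)H+b(s), \tag{A.3}
$$
where $a$ has no zeros.

*Part 1.* The function $\tilde E$ is conserved by $f$, and states near $x_*$ converge to $x_*(E)$. So $\tilde E=h(E)$ near $x_*$, where $h(e)=\tilde E(x_*(e))$ is smooth. Compare the expansion of $h(U(s)+H)$ in powers of $H$ with (A.3). For $s$ near $0$, this gives
$$
h'(U(s))=a(s),\qquad h''(U(s))=0 .
$$
Since $\nabla E(x_*)\neq0$, we have $\nabla U(0)\ne0$. The values $U(s)$ thus fill a neighborhood of $E(x_*)$. So $h$ is affine there, and $a(s)$ is a nonzero constant $a$ near $0$. The identity $\tilde E=aE+b$ extends along trajectories because both energies are conserved.

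*Part 2.* The fields $\tilde E-aE-b$ and $\tilde L-L/a$ are analytic and vanish to infinite order at $x_*$. They therefore vanish on the connected set $\Omega$.

*Part 3.* Now $L\nabla S=L\nabla\tilde S=0$, so on the chart both entropies depend only on $s$. If $m=1$, their differentials are parallel there.

Otherwise, take a point as in (C). The nonnegative functions $\nabla_sS\cdot\dot s$ and $\nabla_s\tilde S\cdot\dot s$ vanish at this point, and so do their differentials. Thus $\nabla_sS$ and $\nabla_s\tilde S$ both annihilate the range of $D\dot s$, which is a hyperplane. They are therefore parallel for an open set of $s$.

In both cases, analyticity gives $d\tilde S\wedge dS=0$ on $\Omega$. If $S$ has connected level sets and no critical points, it follows that $\tilde S=\varphi(S)$ with $\varphi$ smooth.

Neither entropy production vanishes identically. Otherwise we would have $f=X$, whose linearization at $x_*$ has only imaginary eigenvalues. Being analytic, both productions are positive on a dense set. Their ratio is $\varphi'(S)$, so $\varphi$ is strictly increasing. ∎

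### A.3. Proof of Theorem 4.3

**Step 1: frequencies.** By evenness in $p$, the quadratic part of $E$ in $z$ is
$$
\tfrac12p^\top A(s)p+\tfrac12q^\top D(s)q,\qquad D(s)=D_0(s)+\Xi_0+\sum_\mu s_\mu\Xi_\mu .
$$
The symmetric matrices $\Xi_0,\dots,\Xi_m$ have a joint density. For small $\varepsilon$ and $s$, both $A$ and $D$ are positive definite. The $\omega_j^2$ are the eigenvalues of $A^{1/2}DA^{1/2}$, and they are almost surely distinct at $s=0$.

Where they are distinct, their first variations are $\delta(\omega_j^2)=v_j^\top(\delta D)v_j$ for a basis $v_1,\dots,v_n$. So $\Xi_0\mapsto\omega(s)$ is a submersion, and $\Xi_1\mapsto\partial_{s_1}\omega(0)$ is affine and onto. The following therefore hold almost surely.

- The point $0$ is nonresonant.
- $\partial_{s_1}(\omega_j/\omega_1)(0)\ne0$ for all $j\ge2$.
- On a ball around $0$, the map $s\mapsto\omega(s)$ is transverse to every rational subspace of $\mathbb R^n$.

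The last item follows from the parametric transversality theorem, applied to countably many subspaces.

Condition on such a quadratic part. On a small ball, the nonresonant points are dense. The set where $\omega_j/\omega_1$ is rational is a dense union of hypersurfaces. The points with two independent integer relations lie in countably many submanifolds of codimension two. Hence, for each $j$, we can choose a countable dense set $B_j$ of points whose only relations are the multiples of one vector $k$ of type $j$.

**Step 2: condition (F1).** The coordinates of (2.3) can be taken as $Q=\Gamma(s)q$ and $P=\Gamma(s)^{-\top}p$. The perturbation is then a function of $s$ and the $Q_l=(\zeta_l+\bar\zeta_l)/\sqrt2$.

Normalization is triangular. The terms of degree $r$ do not affect the steps of lower degree, and after those steps they appear additively in degree $r$.

Fix a point of $B_j$ and condition on all variables except the $\xi_{\alpha,0}$ with $|\alpha|=|k|$. The coefficient of $g_k$ is an affine function of these variables. It is nonconstant, because $Q_1^{k_1}Q_j^{|k_j|}$ contains $g_k$. So it is almost surely nonzero. Taking a countable intersection gives (F1).

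The conditioning is legitimate. The event that a given ball contains an active resonance with a given $k$ is a projection of a locally closed set in finitely many variables. It is therefore Borel, and Fubini's theorem applies.

**Step 3: condition (F2).** Let $I(t)=(I_1(t),t,0,\dots,0)$ be the formal curve through $0$ on which $N(\cdot,s)=0$. Restrict the $m+1$ series in (F2) to this curve. Let $\Delta(s)$ be the determinant of their coefficients of $t,\dots,t^{m+1}$. If $\Delta(s)\ne0$, the series are independent modulo $N$.

The determinant involves only the terms of $N$ of degree at most $m+1$ in $I$. These are defined and smooth for all $s$ near $0$, since $0$ is nonresonant. It therefore suffices to show that $\Delta(0)\ne0$ almost surely.

Given the quadratic part, $\Delta(0)$ is a polynomial in finitely many $\xi_{\alpha,\mu}$. We show that this polynomial is not zero. The torus average of $Q^{2\alpha}$ is a positive multiple of $I^\alpha$. By triangularity, there are real values of the variables for which
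$$
N=\omega(s)\cdot I+I_2^2+\sum_{\mu=2}^ms_\mu I_2^{\mu+1}
$$
up to degree $m+1$ in $I$ and first order in $s$. At $s=0$, and up to order $t^{m+1}$, the restricted series are then as follows.

- $I\cdot\partial_IN$ gives $t^2$.
- $\partial_{s_1}N$ gives $\omega_1\partial_{s_1}(\omega_2/\omega_1)\,t$ plus a multiple of $t^2$.
- For $\mu\geq2$, $\partial_{s_\mu}N$ gives $t^{\mu+1}$ plus a combination of $t$ and $t^2$.

These polynomials are independent, so $\Delta(0)\neq0$ for these values. ∎

### A.4. Proof of Theorem 4.5

The construction uses the principle that a strict Lyapunov function yields a gradient structure [1], and its smooth version at critical points [3]. It also uses a cutoff of constant Poisson structures, as in [4]. We give all the details needed here.

Replacing $E$ by $h(E)$ and $\psi$ by $\psi\circ h^{-1}$, we may assume that $h$ is the identity.

**Step 1: the entropy.** The zero set $Z$ of $f$ is the curve $x_*(e)$. It is closed in $\Omega$ and transverse to the energy levels. Choose tubular coordinates $(e,y)$, with $e=E$, $y\in\mathbb R^{d-1}$ and $Z=\{y=0\}$. Then
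$$
\dot e=0,\qquad \dot y=A(e)y+O(|y|^2),
$$
where the eigenvalues of $A(e)$ have negative real parts. Define
$$
\tilde S(x_0)=\psi(E(x_0))-\int_0^\infty\Sigma(x(t;x_0))\,dt .
$$

Once a trajectory is near $Z$, $y(t)$ decays exponentially, locally uniformly in $x_0$. So do all its derivatives with respect to $x_0$, by induction on their order. Indeed, each solves a linear equation with matrix $A(e)+O(|y(t)|)$, and each forcing term contains a factor $y$ or a lower derivative of $y$. Since $\Sigma(e,0)=0$, we may differentiate under the integral, and $\tilde S$ is smooth. For analytic data, the decay also holds for nearby complex $(e,y)$, so $\tilde S$ is analytic near $Z$.

By construction, $\frac d{dt}\tilde S=\Sigma$. Near $Z$, both $\Sigma$ and the integral are comparable to $|y|^2$. Hence
$$
\tilde S=\psi(e)-\tfrac12y^\top P(e)y+O(|y|^3),\qquad P\succ0,\qquad PA+A^\top P\prec0 .
$$
As in the linear theory [5], write $AP^{-1}=L_0-M_0$, with $L_0$ skew and $M_0$ symmetric. The last inequality gives $M_0\succ0$.

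**Step 2: the Poisson matrix.** Put $u=\psi^{-1}(\tilde S)$ near $Z$. Then $(u,y)$ are also tubular coordinates, and
$$
E=u+\frac{y^\top P(u)y}{2\psi'(u)}+O(|y|^3).
$$
Choose a smooth $r(u)>0$ so small that the tube $\{|y|\le r(u)\}$ lies in this chart and is closed in $\Omega$.

Let $\rho:[0,1)\to[0,\infty)$ be a diffeomorphism with $\rho(t)=t$ near $0$ and $\rho(t)=e^{1/(1-t)}$ near $1$. Write $\hat y=y/|y|$. Pulling back the coordinate vector fields by $y\mapsto\rho(|y|)\hat y$ gives
$$
\chi_i(y)=\frac{\hat y_i}{\rho'(|y|)}\,\hat y+\frac{|y|}{\rho(|y|)}\,(e_i-\hat y_i\hat y).
$$
These fields commute and equal $e_i$ near $0$. They are flat at the unit sphere, so they extend smoothly by zero.

Let $V_i$ be the vector field with $y$-component $\chi_i(y/r(u))$ and zero $u$-component, extended by zero to $\Omega$. Define
$$
\tilde L=\psi'(u)\sum_{i,j}(L_0)_{ij}(u)\,V_iV_j^\top .
$$
The $V_i$ commute, and they annihilate the coefficients and $\tilde S$. Hence $\tilde L$ satisfies (J) and $\tilde L\nabla\tilde S=0$. The $y$-component of $\tilde L\nabla E$ is $L_0Py+O(|y|^2)$.

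**Step 3: the friction matrix.** Put $g=f-\tilde L\nabla E$. Then $g\cdot\nabla E=0$ and $g\cdot\nabla\tilde S=\Sigma$. We need a symmetric $\tilde M\succeq0$ with $\tilde M\nabla E=0$ and $\tilde M\nabla\tilde S=g$. These conditions are convex, so local solutions can be combined by a partition of unity.

Away from $Z$, take $\tilde M=gg^\top/\Sigma$.

Near a point of $Z$, return to the coordinates $(e,y)$ and put $v=\partial_y\tilde S=-Py+O(|y|^2)$. The $y$-component of $g$ is $(A-L_0P)y+O(|y|^2)=M_0v+O(|v|^2)$. Since $(e,v)$ are local coordinates, Taylor's formula gives
$$
g_i=(M_0v)_i+\sum_{j,l}G_{ijl}v_jv_l,\qquad G_{ijl}=G_{ilj},
$$
with smooth $G_{ijl}$. Let $\tilde M$ have zero $e$-row and $e$-column, and let its $y$-block be
$$
\tilde M_{ij}=(M_0)_{ij}+\sum_l(G_{ijl}+G_{jil}-G_{lij})v_l .
$$
This block is symmetric, and it is positive definite near $Z$. The last two terms cancel upon contraction with $v_j$, so $\tilde Mv=g$.

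For analytic data, all these objects are analytic near the given equilibrium, provided that the coordinates are chosen analytic there and the partition of unity is constant there. ∎

### A.5. Proof of Theorem 4.6

The moving average has bias $O(K^{-1/3})$ and variance $O(K^{-2/3})$. Passing to a nearest point of $C$ at most doubles the distance to the true state. Hence
$$
\mathbb E\,|\bar y_k^{(i)}-x(t_k;x_0^{(i)})|^2=O(K^{-2/3}).
$$
By compactness of $\mathcal G$, the fields $f_G$ are uniformly bounded and uniformly Lipschitz on $C$. The sum $\Delta t\sum_k\dot\phi_j(t_k)\epsilon_k^{(i)}$ has second moment $O(\Delta t)$, and the quadrature errors are $O(\Delta t)$.

After integration by parts, the residual in (3.1) therefore equals
$$
r_j(G,x_0^{(i)}):=\int_0^{t_f}\phi_j(t)\,(f_G-f)(x(t;x_0^{(i)}))\,dt
$$
up to an error whose supremum over $G$ has second moment $O(K^{-2/3})$, uniformly in $i$ and $j$.

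The $r_j$ are uniformly bounded and equicontinuous in $G$. Apply the law of large numbers on finite nets of $\mathcal G$. It follows that $\mathrm{Loss}$ converges uniformly, in probability, to the continuous function
$$
\mathrm{Loss}_\infty(G)=\sum_{j\ge1}2^{-j}\int|r_j(G,x_0)|^2\,d\pi(x_0).
$$
This function vanishes at the true quadruple. Hence $\mathrm{Loss}_\infty(\hat G)\to0$ in probability.

If $\mathrm{Loss}_\infty(G)=0$, completeness of the $\phi_j$ and continuity give $f_G=f$ on the support of $\pi$. By analyticity, $f_G=f$ on $\Omega$. Theorem 4.1 then shows that the calibration errors in the statement vanish at $G$.

Each calibration error is an infimum of continuous functions of $G$, so it is upper semicontinuous. For $\eta>0$, the set where it is at least $\eta$ is thus compact and contains no zero of $\mathrm{Loss}_\infty$. On this set, $\mathrm{Loss}_\infty$ is bounded below by a positive constant. The probability that $\hat G$ lies in it therefore tends to zero. ∎
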